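# THE FIRST-ORDER OPTIMAL DELAY OF DATA-DRIVEN QUICKEST CHANGE DETECTION IN MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Markov chain on a general state space is monitored alongside a reference chain, and its kernel switches from $P$ to $Q$ at an unknown time. Both kernels are unknown, and only a bound on the mixing rate of $P$ is available. Kernel-based tests are known to have worst-case delay $\mathcal O(\log\psi)$ at average run length $\psi$. We determine the optimal constant. One recursive test has delay at most $(1+o(1))\log\psi/K$ for every uniformly ergodic pair $(P,Q)$. Under a density condition no test does better, even one designed for that pair. The constant $K$ is the smallest sum of Kullback–Leibler rates from $P$ and $Q$ to a common *hidden* Markov model obeying the mixing bound. For weak changes, the optimal delay is twice the delay with known kernels. For a fixed change, it is of the order of the assumed mixing time multiplied by $\log\psi$.

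**Index Terms**— Sequential Change Detection, Asymptotic Optimality, Uniform Ergodicity, Hidden Markov Model, CuSum-Type Test.

## 1. INTRODUCTION

In quickest change detection, an alarm should follow a change in the law of a data stream as soon as possible, while the average run length (ARL) without a change stays above a level $\psi$. When both laws are known, the best worst-case average detection delay (WADD) is asymptotically $\log\psi/I$, where $I$ is the Kullback–Leibler (KL) rate [1, 2].

Unknown Markov kernels on a general state space have been handled with the maximum mean discrepancy (MMD) [3–6]. Zhang, Sun, Herrera and Zou [4] compare blocks of the monitored chain with blocks of a reference chain. Their Theorems 1 and 2 give WADD $=\mathcal O(\log\psi)$, provided that the block size and an offset are matched to the mixing constants and to the size of the change. Hidden Markov models are treated in [5] and mixing processes in [6]. These results give the order of the delay but not its best constant.

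Sharp constants are known in neighbouring problems. For finite-state chains, Sethi et al. [7] show that sequential testing is governed by a KL projection onto the null set of Markov kernels. Changes between unknown finite-state chains are studied in [8, 9]. For two independent and identically distributed (i.i.d.) streams on a general space, Ramdas [10] attains the optimal Jensen–Shannon rate of evidence. The KL projection is also known to be unattainable for some i.i.d. null classes [11]. None of these works determines the constant in the problem of [4].

In this paper we solve that problem to first order. We give a test with delay at most $(1+o(1))\log\psi/K$ (Theorem 1) and a finite-sample ARL guarantee (Theorem 2). It uses no information about $Q$. For kernels with densities we prove the matching lower bound (Theorem 3). The projection onto Markov kernels suggested by [7] gives the wrong constant here, by an arbitrarily large factor, because a continuous observation can carry an encrypted hidden state. Theorem 4 gives explicit bounds on $K$ and evaluates it for weak changes.

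Several tools are borrowed. The block CuSum structure is that of [4]. Minimizing empirical divergences over a common null goes back to [12, 13], and refining partitions are used in [10]. Lemma 1(i) is a form of Csiszár's convexity argument [14]; see also [15]. The ARL argument is the usual Shiryaev–Roberts one [16], and the last step of the lower bound is a change of measure as in [2]. The idea of hiding information in the fine structure of a continuous variable appears in [17]. The new steps are the identification of $K$ and an encoding that preserves both the mixing constants and the ARL.

## 2. PROBLEM FORMULATION

Let $\mathcal X$ be a standard Borel space, and write $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$. For $R>0$ and $0<\lambda<1$, let $\mathcal C(R,\lambda)$ be the class of kernels $H$, on any standard Borel space, that have an invariant law $\pi_H$ with

$$\sup_z\|H^t(z,\cdot)-\pi_H\|\le R\lambda^t,\qquad t\ge1. \tag{1}$$

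Two independent chains start from fixed states $X_0=x_0$ and $Y_0=y_0$. The reference chain $Y$ has kernel $P$. Under $\mathbb P_\tau$, the sample $X_t$ is drawn from $P(X_{t-1},\cdot)$ for $t<\tau$ and from $Q(X_{t-1},\cdot)$ for $t\ge\tau$. Let $\mathcal F_t=\sigma(X_i,Y_i:i\le t)$. For a stopping time $T$, put

$$\mathrm{ARL}_P(T)=\mathbb E_\infty[T],\qquad \mathrm{WADD}(T)=\sup_{\tau\ge1}\operatorname{ess\,sup}\mathbb E_\tau[(T-\tau)^+\mid\mathcal F_{\tau-1}]. \tag{2}$$

As in [4], the mixing constants $R,\lambda$ are available for calibration. Write $\mathcal C=\mathcal C(R,\lambda)$. Call $T$ *feasible* if $\mathrm{ARL}_{P'}(T)\ge\psi$ for every kernel $P'\in\mathcal C$ on $\mathcal X$. Our object is

$$\mathrm{WADD}^*(\psi)=\inf\{\mathrm{WADD}(T):T\text{ feasible}\}. \tag{3}$$

The infimum includes tests tailored to the true pair $(P,Q)$.

Let $P^{[r]}$ be the stationary law of $r$ consecutive samples of the $P$-chain, and let $I(Q\|P)=\int\mathrm{KL}(Q(x,\cdot)\|P(x,\cdot))\,\pi_Q(dx)$. The first assumption below holds throughout. The second is used only where stated.

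**Assumption 1.** *$P\in\mathcal C$, $Q\in\mathcal C(R_Q,\lambda_Q)$ for some unknown $R_Q,\lambda_Q$, and $P^{[2]}\ne Q^{[2]}$.*

**Assumption 2.** *$P$ and $Q$ have transition densities $p>0$ and $q\ge0$ with respect to an atomless probability measure $\mu$. Both $J_P=\int\log p\,dP^{[2]}$ and $J_Q=\int\log q\,dQ^{[2]}$ are finite.*

Note that $J_Q=\mathrm{KL}(Q^{[2]}\|\pi_Q\otimes\mu)$, which is finite whenever $q$ is bounded. No smoothness is required.

### 2.1. Preliminaries: A Hidden Markov Discrepancy

A *hidden model* $M=(H,\phi)$ consists of a kernel $H\in\mathcal C$ on a space $\mathcal Z$ and a measurable map $\phi:\mathcal Z\to\mathcal X$. Its outputs are $\phi(Z_t)$, where $Z$ is an $H$-chain. Let $M_\rho^{[N]}$ be the law of the first $N$ outputs when $Z_1\sim\rho$. We omit $\rho$ when $\rho=\pi_H$, and set

$$\mathrm{kl}(Q\|M)=\limsup_{N\to\infty}N^{-1}\mathrm{KL}(Q^{[N]}\|M^{[N]}).$$

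Fix nested finite partitions $\mathcal A_0=\{\mathcal X\},\mathcal A_1,\dots$ that generate the Borel sets, and let $m_k=2^k$. A *level-$k$ word* lists the $\mathcal A_k$-cells of $m_k$ consecutive samples. The set of these words is $\Omega_k=\mathcal A_k^{m_k}$. Let $F_{P,k}$ and $F_{Q,k}$ be the stationary word laws. Let $\mathcal U_k(M)$ be the convex set of word laws induced by $M_\rho^{[m_k]}$ as $\rho$ varies. For laws $F,G$ on $\Omega_k$, define

$$d_k(F,M)=\frac1{m_k}\inf_{U\in\mathcal U_k(M)}\mathrm{KL}(F\|U),\qquad D_k(F,G)=\inf_M\{d_k(F,M)+d_k(G,M)\}, \tag{4}$$

$$K_k=D_k(F_{Q,k},F_{P,k}),\qquad K=\sup_kK_k. \tag{5}$$

We use the following standard properties of KL divergence [18]: the chain rule, joint convexity, data processing, monotone convergence along generating partitions, and the variational inequality $\mathrm{KL}(F\|U)\ge\mathbb E_Ff-\log\mathbb E_Ue^f$.

We also use two facts from [19]. Every standard Borel space is Borel isomorphic to a Borel subset of the circle $\mathbb T=\mathbb R/\mathbb Z$. Any two atomless probability measures on standard Borel spaces are related by a measure-preserving Borel isomorphism.

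## 3. MAIN RESULTS

The discrepancy $D_k$ will take the place of the MMD. We need three of its properties.

**Lemma 1.**

*(i) Let $V$ be the law of $\ell$ consecutive level-$k$ words of $M$, from any initial law. Let $\nu$ be a law on $\Omega_k^\ell$, and let $\bar\nu$ be the average of its $\ell$ marginals. Then $\mathrm{KL}(\nu\|V)\ge\ell m_k\,d_k(\bar\nu,M)$.*

*(ii) For $j\le k$, coarsen a level-$k$ word with law $F$ and cut it into $2^{k-j}$ level-$j$ words. Let $F^{\downarrow j}$ be the average of their laws. Then $D_k(F,G)\ge D_j(F^{\downarrow j},G^{\downarrow j})$.*

*(iii) If $F'\ge(1-\delta)F$ and $G'\ge(1-\delta)G$, then $D_k(F',G')\ge(1-\delta)D_k(F,G)-2h(\delta)$, where $h$ is the binary entropy.*

*Proof.* (i) Under $V$, the conditional law of a word given the earlier words lies in $\mathcal U_k(M)$. Expand $\mathrm{KL}(\nu\|V)$ by the chain rule. Then apply joint convexity, averaging over the position of the word and over the earlier words under $\nu$. The first arguments average to $\bar\nu$, and the second arguments average to an element of $\mathcal U_k(M)$.

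(ii) Apply data processing, and then (i) at level $j$.

(iii) Write $F'=(1-\delta)F+\delta F''$. The entropy of this mixture exceeds the weighted average of the two entropies by at most $h(\delta)$. Hence $\mathrm{KL}(F'\|U)\ge(1-\delta)\mathrm{KL}(F\|U)-h(\delta)$ for every $U$. The same holds for $G'$. □

By (ii), $K_k\uparrow K$. Data processing therefore gives, for every $M,\rho,\rho'$,

$$K\le\limsup_{N\to\infty}\frac1N\Big\{\mathrm{KL}(Q^{[N]}\|M_\rho^{[N]})+\mathrm{KL}(P^{[N]}\|M_{\rho'}^{[N]})\Big\}. \tag{6}$$

### 3.1. The Test and Its Performance

Split both streams into non-overlapping blocks of $n=\ell m_k$ samples. Let $\hat F_X^t$ and $\hat F_Y^t$ be the empirical laws of the $\ell$ level-$k$ words in block $t$. Define

$$S_t=nD_k(\hat F_X^t,\hat F_Y^t)-\sigma,\qquad\sigma=2|\Omega_k|\log(\ell+1),$$

$$T(c)=\inf\Big\{nt:\max_{1\le i\le t}\sum_{j=i}^tS_j>c\Big\}. \tag{7}$$

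The maximum $C_t$ in (7) obeys $C_t=C_{t-1}^++S_t$ with $C_0=0$. Each $S_t$ is read from a finite table that depends only on $R,\lambda,\ell$ and $\Omega_k$. For $\psi>1$ we choose

$$c=\log\psi,\qquad\ell=\lceil\sqrt{\log\psi}\,\rceil,\qquad k=\max\{j:m_j|\Omega_j|\le\sqrt\ell\}. \tag{8}$$

As $\psi\to\infty$, this gives $k\to\infty$, $n\le\ell^{3/2}=o(c)$ and $\sigma/n\to0$.

**Theorem 1.** *With the parameters (8), every pair $(P,Q)$ satisfying Assumption 1 has $K\in(0,\infty]$ and*

$$\limsup_{\psi\to\infty}\frac{\mathrm{WADD}(T(c))}{\log\psi}\le\frac1K. \tag{9}$$

*Proof.* Positivity of $K$ follows from Theorem 4(a), which is proved independently below. Fix $0<K'<K$. Choose $j$ and $\delta>0$ with $(1-\delta)K_j-2h(\delta)\ge K'$, and let $\psi$ be so large that $k\ge j$.

Consider a block that starts at or after time $\tau$. Call it good if its empirical laws of level-$j$ words, for $X$ and $Y$, dominate $(1-\delta)F_{Q,j}$ and $(1-\delta)F_{P,j}$ respectively. By uniform ergodicity, each word frequency has mean squared error $\mathcal O(1/n)$, uniformly in the state preceding the block. Since $\Omega_j$ is fixed and finite, Chebyshev's inequality shows that the block is good with conditional probability at least $1-\beta$. Here $\beta=\mathcal O(1/n)$ depends neither on $\tau$ nor on the past.

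On a good block, Lemma 1(ii) and (iii) give $S_t\ge nK'-\sigma$. On every block, $S_t\ge-\sigma$. Thus $S_t'=\min\{S_t,nK'\}$ has conditional mean at least $(1-\beta)nK'-\sigma$, which is positive for large $\psi$.

Sum the $S_t'$ from the first block that starts at or after $\tau$. Let $N$ be the number of terms needed to exceed $c$. The stopped sums never exceed $c+nK'$, so optional stopping gives

$$\mathbb E_\tau[N\mid\mathcal F_{\tau-1}]\le\frac{c+nK'}{(1-\beta)nK'-\sigma}.$$

Since $(T(c)-\tau)^+\le n+nN$,

$$\mathrm{WADD}(T(c))\le n+\frac{c+nK'}{(1-\beta)K'-\sigma/n}=(1+o(1))\frac{\log\psi}{K'}.$$

Let $K'\uparrow K$. □

The next theorem shows that the choice (8) is feasible for every $\psi>1$.

**Theorem 2.** *For all $k,\ell$, all $c>0$ and every $P\in\mathcal C$,*

$$\mathrm{ARL}_P(T(c))\ge ne^c. \tag{10}$$

*The same bound holds if the streams are independent output sequences of any one hidden model $M$.*

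*Proof.* It suffices to prove the second claim, since $\phi$ may be the identity. Condition on both hidden histories before block $t$, and let $V$ be the law of the words of $X$ in that block. If $V(\hat F_X^t=F)>0$, let $\nu$ be $V$ conditioned on this event. Then $\bar\nu=F$ and $\mathrm{KL}(\nu\|V)=-\log V(\hat F_X^t=F)$. Lemma 1(i) yields

$$V(\hat F_X^t=F)\le e^{-nd_k(F,M)}.$$

The same holds for $Y$. By independence, any pair $(F,G)$ of empirical laws has conditional probability at most $e^{-nD_k(F,G)}$. There are at most $e^\sigma$ pairs, so $e^{S_t}$ has conditional mean at most one.

Put $\Gamma_0=0$ and $\Gamma_t=(1+\Gamma_{t-1})e^{S_t}$. Then $\Gamma_t-t$ is a supermartingale and $\Gamma_t\ge e^{C_t}$. Let $N=T(c)/n$, which we may assume to be almost surely finite. Optional stopping and Fatou's lemma give $\mathbb E N\ge\mathbb E\Gamma_N\ge e^c$. □

### 3.2. The Matching Lower Bound

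The test (7) guards against all hidden models, whereas feasibility involves only Markov kernels. We now show that this extra protection costs nothing to first order.

**Theorem 3.** *Under Assumptions 1 and 2,*

$$\lim_{\psi\to\infty}\frac{\mathrm{WADD}^*(\psi)}{\log\psi}=\frac1K,\qquad K=\inf_M\{\mathrm{kl}(Q\|M)+\mathrm{kl}(P\|M)\}<\infty. \tag{11}$$

*In particular, the test (7)–(8) is first-order optimal for all such pairs simultaneously.*

We construct a nearly least favourable hidden model (Proposition 1) and then disguise it as a Markov chain (Proposition 2). Both steps need the following lemma.

**Lemma 2.** *For $0<\lambda_0<\lambda$ there is $\eta_0=\eta_0(R,\lambda_0,\lambda)>0$ with the following property. If $H\in\mathcal C(R,\lambda_0)$ and $\sup_z\|H'(z,\cdot)-H(z,\cdot)\|\le\eta_0$, then $H'\in\mathcal C(R,\lambda)$.*

*Proof.* Choose $t_0\ge1$ with $4R\lambda_0^{t_0}\le\lambda^{t_0}$, and require $4t_0\eta_0\le\lambda^{t_0}$. The $t$-step kernels of $H$ and $H'$ differ by at most $t\eta_0$. Hence any two rows of $(H')^{t_0}$ are within $2R\lambda_0^{t_0}+2t_0\eta_0\le\lambda^{t_0}$ of each other, and $(H')^{t_0}$ contracts total variation by the factor $\lambda^{t_0}$.

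It follows that $H'$ has a unique invariant law, and that $\|\pi_{H'}-\pi_H\|\le t_0\eta_0/(1-\lambda^{t_0})$. For $1\le t\le t_0$,

$$\|(H')^t(z,\cdot)-\pi_{H'}\|\le R\lambda_0^t+t_0\eta_0+\frac{t_0\eta_0}{1-\lambda^{t_0}}.$$

This is at most $R\lambda^t$ when $\eta_0$ is small enough. The contraction extends the bound from $t$ to $t+t_0$. □

**Construction.** Applying (6) to the i.i.d. model with marginal $\mu$ gives $K\le J_P+J_Q<\infty$. Fix $\varepsilon\in(0,1/2)$ and put $\theta=e^{-\varepsilon}$. Choose $\eta>0$ with $4\eta\le\eta_0(R,\theta\lambda,\lambda)$ and $1-4\eta\ge\theta$.

Let $\mu_k$ be the level-$k$ word law of i.i.d. samples from $\mu$. By the chain rule and convexity, $\mathrm{KL}(F_{Q,k}\|\mu_k)$ is at least $m_k-1$ times the divergence of $Q^{[2]}$ from $\pi_Q\otimes\mu$ on the partition $\mathcal A_k\times\mathcal A_k$. That divergence increases to $J_Q$, and the same argument applies to $P$. We can therefore fix $k$ and $m=m_k$ so that

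$$\eta\ge e^{-m\varepsilon},\qquad\mathrm{KL}(F_{Q,k}\|\mu_k)\ge m(J_Q-\varepsilon),\qquad\mathrm{KL}(F_{P,k}\|\mu_k)\ge m(J_P-\varepsilon). \tag{12}$$

Since $K_k\le K$, there are a model $(H,\phi)$ and initial laws $\rho,\rho'$ whose word laws $U,U'$ satisfy

$$\mathrm{KL}(F_{Q,k}\|U)+\mathrm{KL}(F_{P,k}\|U')\le m(K+\varepsilon). \tag{13}$$

Merge all $\mu$-null cells into one cell of positive mass. This preserves (12) and (13). Call the resulting partition $A$.

We introduce coordinates using the facts in Section 2.1. Write points of $\mathcal X$ as $x=(a,u,v)\in A\times\mathbb T^2$, where $a$ is the cell of $x$ and $(u,v)$ is uniform under $\mu(\cdot\mid a)$. Embed the hidden space in $A\times\mathbb T$, writing $z=(a,s)$ with $a$ the cell of $\phi(z)$. From points outside the image, let $H$ jump to $\pi_H$. This preserves (1).

Let $H_1(z,\cdot)=\theta H(z,\cdot)+(1-\theta)\pi_H$. Then $H_1^t(z,\cdot)-\pi_H=\theta^t(H^t(z,\cdot)-\pi_H)$, so $H_1\in\mathcal C(R,\theta\lambda)$.

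Define a kernel $\tilde H$ on $\mathcal X\times\mathbb T$. From $(x,s)$, with $x$ in cell $a$, it makes one of five moves to $(x',s')$.

- *Hidden moves.* With probabilities $1-4\eta$, $\eta$ and $\eta$, draw $(a',s')$ from $H_1((a,s),\cdot)$, $\rho$ and $\rho'$ respectively. Then draw $x'\sim\mu(\cdot\mid a')$.
- *Direct moves.* With probability $\eta$ each, draw $x'$ from $P(x,\cdot)$ or from $Q(x,\cdot)$. Then draw an independent uniform $s'$.

The first move alone defines a kernel in $\mathcal C(R,\theta\lambda)$, because its $t$-step law is that of $H_1$ followed by a fixed emission. Lemma 2 gives $\tilde H\in\mathcal C$. Let $\tilde M$ be the hidden model with kernel $\tilde H$ and output $x$.

Below, $\mathbb Q_{x,y}$ denotes the law of an independent $Q$-chain and $P$-chain, continued from $x$ and $y$ respectively.

**Proposition 1.** *We have $\mathrm{kl}(Q\|\tilde M)+\mathrm{kl}(P\|\tilde M)\le K+9\varepsilon$. Moreover, there is $N_0$ such that the following holds for all $N\ge N_0$ and all measurable $B\subseteq\mathcal X^N\times\mathcal X^N$. From any states $(x,s)$ and $(y,s')$, the next $N$ outputs of two independent copies of $\tilde M$ lie in $B$ with probability at least*

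$$e^{-N(K+11\varepsilon)}\big(\mathbb Q_{x,y}(B)-\varepsilon\big). \tag{14}$$

*Proof.* From any state, $\tilde M$ makes a $\rho$-move followed by $m-1$ steps of $H$ with probability at least $\eta\theta^{2(m-1)}\ge e^{-3m\varepsilon}$. Iterating, the law of its next $\ell m$ outputs dominates the measure with $\mu^{\otimes\ell m}$-density

$$\prod_{j=1}^\ell e^{-3m\varepsilon}\frac{U(\omega_j)}{\mu_k(\omega_j)},$$

where $\omega_j$ is the $j$-th word. For any $X_0$, this measure in turn dominates $e^{-\Lambda_\ell}$ times the law of the $Q$-chain continued from $X_0$, where

$$\Lambda_\ell=\sum_{i=1}^{\ell m}\log q(X_{i-1},X_i)+\sum_{j=1}^\ell\Big(3m\varepsilon+\log\frac{\mu_k(\omega_j)}{U(\omega_j)}\Big).$$

For the stationary $Q$-chain, (12) gives

$$\frac{\mathbb E\Lambda_\ell}{\ell m}=J_Q+3\varepsilon+\frac{\mathrm{KL}(F_{Q,k}\|U)-\mathrm{KL}(F_{Q,k}\|\mu_k)}m\le\frac{\mathrm{KL}(F_{Q,k}\|U)}m+4\varepsilon.$$

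Define $\Lambda'_\ell$ in the same way from $P$ and $U'$. By (13), $\mathbb E[\Lambda_\ell+\Lambda'_\ell]\le\ell m(K+9\varepsilon)$.

The domination, with convexity over $X_0$, gives $\mathrm{KL}(Q^{[\ell m]}\|\tilde M^{[\ell m]})\le\mathbb E\Lambda_\ell$, and likewise for $P$. These divergences are nondecreasing in the path length, so the first claim follows.

For the second claim, choose $b_0\ge1$ with $R\lambda^{b_0}+R_Q\lambda_Q^{b_0}\le\varepsilon/2$. Write $N=b+\ell m$ with $b_0\le b<b_0+m$. During the first $b$ steps, require direct $Q$-moves in the first copy and direct $P$-moves in the second. Together with the domination above, this shows that the joint output law dominates

$$\eta^{2b}e^{-\Lambda_\ell-\Lambda'_\ell}\,\mathbb Q_{x,y},$$

where $\Lambda_\ell$ and $\Lambda'_\ell$ are evaluated on the segments that start at time $b$.

Under $\mathbb Q_{x,y}$, the law of these segments is within $\varepsilon/2$ of the stationary law. The stationary chains are mixing, so the ergodic theorem applies both to their transitions and to their words. Hence, for large $N$ and uniformly in $x,y$,

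$$\mathbb Q_{x,y}\big(\Lambda_\ell+\Lambda'_\ell\le N(K+10\varepsilon)\big)\ge1-\varepsilon.$$

Also $\eta^{2b}\ge e^{-N\varepsilon}$ for large $N$. Intersecting $B$ with the last event proves (14). □

Now let $T$ be feasible with $w=\mathrm{WADD}(T)<\infty$. For a history $\mathbf h=(x_i,y_i)_{i=1}^t$, let $B_{\mathbf h,N}$ be the set of length-$N$ continuations on which $T\le t+N$. Since $p>0$, the pre-change law of $\mathbf h$ is equivalent to $\mu^{\otimes2t}$. Markov's inequality with $\tau=t+1$ therefore gives

$$\mathbb Q_{x_t,y_t}(B_{\mathbf h,N})\ge1-w/N\quad\text{for }\mu^{\otimes2t}\text{-almost every }\mathbf h. \tag{15}$$

Let $\tilde{\mathbb P}$ be the law of two independent copies of $\tilde M$. They start from $x_0$ and $y_0$, with $s$ equal to the respective $v$-coordinate.

**Proposition 2.** *Every feasible $T$ with finite WADD satisfies $\tilde{\mathbb E}[T]\ge\psi$.*

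*Proof.* **Step 1: encoding the hidden state.** Call a Borel map $\kappa:\mathbb T\to\mathbb T$ a *key*, and put $s_\kappa(x)=v-\kappa(u)$ for $x=(a,u,v)$. Define a kernel $P_\kappa$ on $\mathcal X$ as follows. From $x$, choose among the five moves as $\tilde H$ does from $(x,s_\kappa(x))$. After a hidden move to $(a',s')$, go to

$$x'=(a',u',s'+\kappa(u')),\qquad u'\text{ uniform}.$$

After a direct move, go to the point $x'$ that was drawn.

A hidden move ensures that $s_\kappa(x')=s'$. So the $t$-step law of the first move alone is again that of $H_1$ followed by a fixed emission. Lemma 2 gives $P_\kappa\in\mathcal C$. Thus, for every key,

$$\mathrm{ARL}_{P_\kappa}(T)\ge\psi,\qquad P_\kappa\ge\eta P,\qquad P_\kappa\ge\eta Q. \tag{16}$$

**Step 2: a random key.** Fix an integer $L$. Let $\xi_0,\dots,\xi_{L-1}$ be i.i.d. uniform on $\mathbb T$, and let $W$ be an independent Brownian motion. Put

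$$\kappa(u)=\xi_{\lfloor Lu\rfloor}+W(u)\pmod1,\qquad0\le u<1,$$

except that $\kappa=0$ at the $u$-coordinates of $x_0$ and $y_0$. Let $\bar{\mathbb P}_L$ be the joint law of the key and of two conditionally independent $P_\kappa$-chains. By (16), $\bar{\mathbb E}_L[T]\ge\psi$.

Generate $X_1,Y_1,X_2,\dots$ in order, and reveal the key only at their $u$-coordinates. Each new coordinate $u'$ is drawn using revealed values and fresh randomness, and it has a conditional density. It therefore almost surely differs from $0$ and from all earlier $u$-coordinates, including those of $x_0$ and $y_0$.

**Step 3: tails that are uniform in $L$.** Condition on the $\xi_i$, on the earlier steps together with the values of $W$ used in them, and on a hidden move with its draws $(a',s',u')$. Then $W(u')$ is a nondegenerate Gaussian variable, so $v'=s'+\kappa(u')$ has a density. Direct moves have densities by Assumption 2. Hence the law of each finite history under $\bar{\mathbb P}_L$ is absolutely continuous with respect to $\mu^{\otimes2t}$, and (15) applies almost surely.

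Fix an integer $N>2w$. By (15) and (16),

$$\bar{\mathbb P}_L(T\le t+N\mid\kappa,\mathcal F_t)\ge\eta^{2N}/2.$$

Therefore $\bar{\mathbb P}_L(T>iN)\le(1-\eta^{2N}/2)^i$ for all $i$ and $L$.

**Step 4: the limit $L\to\infty$.** Suppose that $u'$ falls in an interval $[i/L,(i+1)/L)$ that no generated point has visited. Then $\kappa(u')$ is uniform and independent of everything drawn or revealed so far. In a hidden move, $v'$ is thus uniform and independent of $(a',s',u')$. In a direct move, $s_\kappa(x')$ is uniform and independent of $x'$. These are exactly the transitions of $\tilde H$.

The processes under $\bar{\mathbb P}_L$ and $\tilde{\mathbb P}$ can therefore be coupled to agree until some interval is visited twice. Under $\tilde{\mathbb P}$, the first $2t$ generated $u$-coordinates are almost surely distinct, and their law does not depend on $L$. So the probability of a repeated interval by time $t$ tends to zero, and $\bar{\mathbb P}_L(T>t)\to\tilde{\mathbb P}(T>t)$ for each $t$. By Step 3 and dominated convergence,

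$$\psi\le\sum_{t\ge0}\bar{\mathbb P}_L(T>t)\longrightarrow\tilde{\mathbb E}[T].\qquad\square$$

*Proof of Theorem 3.* The formula for $K$ follows from (6) and the first claim of Proposition 1.

Let $T$ be feasible with $w<\infty$, and put $N=\max\{N_0,\lceil w/(1-2\varepsilon)\rceil\}$. Then $1-w/N\ge2\varepsilon$. Histories under $\tilde{\mathbb P}$ are absolutely continuous with respect to $\mu^{\otimes2t}$, so (15) applies to them. By (14), given the hidden and observed past at any time $t$, the event $\{T\le t+N\}$ has probability at least $\varepsilon e^{-N(K+11\varepsilon)}$. Proposition 2 now gives

$$\psi\le\tilde{\mathbb E}[T]\le\varepsilon^{-1}Ne^{N(K+11\varepsilon)}.$$

Thus $N\ge(1-o(1))\log\psi/(K+11\varepsilon)$, uniformly over feasible $T$. For large $\psi$ this forces $N>N_0$, and so $w\ge(1-2\varepsilon)(N-1)$. Letting $\varepsilon\downarrow0$ proves the lower bound. Theorems 1 and 2 give the upper bound. □

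### 3.3. Evaluating the Constant

Let $t_*=\min\{t\ge1:R\lambda^t\le1/4\}$ be the mixing time allowed by $\mathcal C$, and let $\Delta_r=\|Q^{[r]}-P^{[r]}\|$.

**Theorem 4.**

*(a) For every $r\ge1$,*
$$K\ge\frac{\Delta_r^2}{4(t_*+r-1)}.$$

*(b) If $R\ge1$, then $K\le\log(1/\lambda)$. If Assumption 2 also holds, then*
$$K\le\frac{22+4(J_P+J_Q)}{t_*}.$$

*(c) Let $P\in\mathcal C(R,\lambda_0)$ with $\lambda_0<\lambda$. Let $g$ be bounded and measurable, with $\int g(x,y)P(x,dy)=0$ for all $x$ and $\mathcal I=\int g^2dP^{[2]}>0$. For $Q=Q_\delta=(1+\delta g)P$, as $\delta\downarrow0$,*
$$K\sim\frac{\delta^2\mathcal I}4\sim\frac12I(Q_\delta\|P).$$

*Proof.* **(a)** Let $f$ be a $[0,1]$-valued function of the $\mathcal A_j$-cells of $r$ consecutive samples. Write $Pf$, $Qf$ and $Mf$ for its stationary means. Let $\Sigma_N$ be the sum of $f-Mf$ over $N$ successive sliding windows. Put $t_r=t_*+r-1$.

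We use the Poisson equation, as in [20]. The chain of hidden windows, sampled every $t_r$ steps, contracts total variation by the factor $1/2$. Its Poisson equation for $f$ therefore has a solution of oscillation at most $2$. A centred sum along this subsampled chain is thus a martingale whose increments have conditional range at most $2$, plus a remainder of size at most $2$. Apply Hoeffding's lemma to each of the $t_r$ subsampled chains, and combine them by Hölder's inequality. For all $M,\rho$ and real $\gamma$, this gives

$$\log\mathbb E_{M,\rho}e^{\gamma\Sigma_N}\le Nt_r\gamma^2/2+2t_r|\gamma|.$$

Use the variational inequality with $N=m_k-r+1$. As $k\to\infty$, uniformly in $M$ and $f$,

$$d_k(F_{Q,k},M)\ge\gamma(Qf-Mf)-t_r\gamma^2/2-o(1). \tag{17}$$

The same holds for $P$. Adding the bound for $Q$ at $\gamma$ to the bound for $P$ at $-\gamma$ eliminates $Mf$, and gives $K\ge\gamma(Qf-Pf)-t_r\gamma^2$. Optimize over $\gamma$, $f$ and $j$.

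**(b)** Consider a hidden model on $\mathcal X\times\{0,1\}$ whose output is the first coordinate. In mode $0$ it follows $P$ forever. In mode $1$, with probability $\lambda$ it keeps its mode and moves by $Q$. Otherwise it enters mode $0$ at a point drawn from $\pi_P$. Since $R\ge1$, its kernel satisfies (1).

Started from $\pi_P$ in mode $0$, its output law is $P^{[N]}$. Started from $\pi_Q$ in mode $1$, its output law dominates $\lambda^NQ^{[N]}$. Now (6) gives $K\le\log(1/\lambda)$.

For the second bound, let $t=\lfloor\log R/\log(1/\lambda)\rfloor+1$. At each time, independently draw a flag that is on with probability $1/t$, and a path from $(P^{[t]}+Q^{[t]})/2$. The hidden state consists of the last $t$ draws. The output plays, one entry per step, the path attached to the latest flag that is on. If there is no such flag, the output is a fixed point. This chain is exactly stationary after $t$ steps, and $R\lambda^i\ge1$ for $i<t$. It therefore defines a hidden model $M$.

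Cut $\{1,\dots,N\}$ into $b$ intervals of lengths $l_1,\dots,l_b\le t$. With probability at least $(2et)^{-b}$, flags are on exactly at the starts of these intervals and all the attached paths come from $Q^{[t]}$. These events are disjoint for different cuts. On such an event the output law is $\bigotimes_iQ^{[l_i]}$, and

$$\mathrm{KL}\Big(Q^{[N]}\Big\|\bigotimes_iQ^{[l_i]}\Big)=(b-1)\,\mathrm{KL}(Q^{[2]}\|\pi_Q\otimes\pi_Q)\le bJ_Q.$$

Now choose the cut at random, independently of the $Q$-chain. Take the lengths i.i.d. uniform on the integers in $(t/2,t]$, and truncate the last one. Then $b\le2N/t+1$, and a given cut with $b$ parts has probability at most $(2/t)^{b-1}$. Data processing, applied to the joint law of the cut and the path, gives

$$\mathrm{KL}(Q^{[N]}\|M^{[N]})\le(2N/t+1)\big(\log(4e)+J_Q\big)+\log t.$$

The same holds for $P$, so (6) gives $Kt\le10+2(J_P+J_Q)$. Finally, $t_*\le2t+\log4/\log(1/\lambda)$. Combining the two bounds on $K$ proves (b).

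**(c)** By Lemma 2, $Q_\delta$ and $Q_{\delta/2}$ lie in $\mathcal C$ for small $\delta$. Its proof also shows that $\|\pi_{Q_\delta}-\pi_P\|\to0$. Taylor expansion gives $I(Q_\delta\|P)\sim\delta^2\mathcal I/2$. Applying (6) to the Markov model $Q_{\delta/2}$ gives

$$K\le I(Q_\delta\|Q_{\delta/2})+I(P\|Q_{\delta/2})=\delta^2\mathcal I/4+o(\delta^2).$$

For the lower bound, let $f$ be a bounded function of two consecutive samples. The telescoping identity $\pi_Q-\pi_P=\sum_{i\ge0}\pi_Q(Q-P)P^i$ yields

$$Q_\delta f-Pf=\delta\chi(f)+o(\delta),\qquad\chi(f)=\sum_{i\ge1}\mathbb E[g(X_0,X_1)f(X_{i-1},X_i)],$$

where the expectation is under the stationary $P$-chain. Let $\mathrm{var}_M(f)$ be the asymptotic variance of $f$ under $M$, that is, the sum of all its autocovariances. The terms of both series have geometric bounds that depend only on $R,\lambda,\|f\|_\infty$ and $\|g\|_\infty$.

Under $P$, the variables $g(X_{i-1},X_i)$ are martingale differences, so $\chi(g)=\mathrm{var}_P(g)=\mathcal I$. Fix $\varepsilon>0$. Let $f$ be the conditional expectation of $g$ given $\mathcal A_j\times\mathcal A_j$ under $P^{[2]}$. For a large fixed $j$, dominated convergence gives $\chi(f)\ge\mathcal I-\varepsilon$ and $\mathrm{var}_P(f)\le\mathcal I+\varepsilon$.

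Call $M$ *near* if the $\mathcal A_j$-quantizations of $M^{[r]}$ and $P^{[r]}$ are within $\alpha$ in total variation. By the uniform geometric tails, we can fix $r$ and $\alpha>0$ so that every near model has $\mathrm{var}_M(f)\le\mathcal I+2\varepsilon$.

If $M$ is not near, apply the $P$-version of (17) to an indicator that witnesses the distance. This gives $d_k(F_{P,k},M)\ge\alpha^2/(2t_r)-o(1)$. The constant $\alpha^2/(2t_r)$ does not depend on $\delta$, so it exceeds $\delta^2\mathcal I/4$ for small $\delta$.

If $M$ is near, use the Poisson equation for the chain of hidden pairs. It writes $\Sigma_N$ as a bounded remainder plus a martingale with increments bounded by a constant $C$ and stationary second moment $\mathrm{var}_M(f)$. By (1), after enlarging $C$, the sum of any $b$ consecutive increments has conditional variance at most $b\,\mathrm{var}_M(f)+C$. All these bounds are uniform in $M$ and $\rho$.

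Since $e^x\le1+x+x^2e^{|x|}/2$, the conditional log moment generating function of such a sum is at most

$$\tfrac12\gamma^2\big(b\,\mathrm{var}_M(f)+C\big)e^{Cb|\gamma|}\le\tfrac12b\gamma^2(\mathcal I+3\varepsilon),$$

provided that $b$ is first taken large and then $|\gamma|$ small. So, for near models and this $f$, (17) holds with $\mathcal I+3\varepsilon$ in place of $t_r$. Take $\gamma=\delta/2$ for $Q_\delta$ and $\gamma=-\delta/2$ for $P$, and let $k\to\infty$. Combining the two cases,

$$K\ge\frac\delta2(Q_\delta f-Pf)-\frac{\delta^2}4(\mathcal I+3\varepsilon)\ge\frac{\delta^2}4(\mathcal I-5\varepsilon)+o(\delta^2)$$

for small $\delta$. Let $\varepsilon\downarrow0$. □

Theorem 4 has three consequences for the delay.

**Comparison with the MMD bound.** For a reproducing kernel with values in $[0,1]$, the MMD $\mathsf D$ between $P^{[2]}$ and $Q^{[2]}$ satisfies $\mathsf D^2\le2\Delta_2^2$. In the terms used by [4], our test therefore has

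$$\mathrm{WADD}\le(1+o(1))\frac{8(t_*+1)}{\mathsf D^2}\log\psi.$$

This holds for all such kernels at once, and no lower bound on $\mathsf D$ needs to be known.

**Dependence on the mixing bound.** Fix a pair satisfying both assumptions, and let $R\ge1$. Taking $r=t_*+1$ gives

$$\frac{t_*}{22+4(J_P+J_Q)}\le\lim_{\psi\to\infty}\frac{\mathrm{WADD}^*(\psi)}{\log\psi}\le\frac{8t_*}{\Delta_{t_*+1}^2}.$$

By ergodicity, $\Delta_r\to1$ as $r\to\infty$. The optimal delay thus has order $t_*\log\psi$, however fast $P$ and $Q$ actually mix. In particular, no test with ARL at least $\psi$ under *all* uniformly ergodic kernels has delay $\mathcal O(\log\psi)$ at even one such pair.

**Weak changes.** When Assumption 2 holds in the setting of (c), the optimal delay is asymptotically twice the known-kernel delay $\log\psi/I(Q_\delta\|P)$ of [2]. Here $\psi\to\infty$ first, and then $\delta\downarrow0$.

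## 4. NUMERICAL RESULTS

The numbers in this section come from the formulas above, not from simulation. Let $\mathcal X=\mathbb T$ and $p\equiv1$. Let $q(x,y)=3/2$ if $y-x\in[0,1/2)$, and $q(x,y)=1/2$ otherwise. Take $(R,\lambda)=(1,0.999)$, so that $t_*=1386$.

With known kernels, $I(Q\|P)\approx0.1308$, and the delay is about $7.6\log\psi$.

Both invariant laws are uniform. Over Markov kernels $H$, the sum $I(Q\|H)+I(P\|H)$ is therefore minimized at $H=(P+Q)/2$, where it equals

$$\tfrac34\log\tfrac65+\tfrac14\log\tfrac23+\tfrac12\log\tfrac{16}{15}\approx0.0676.$$

The Markov projection thus predicts a delay of about $14.8\log\psi$.

By Theorems 3 and 4(b), the true optimal coefficient is at least $999$. In the other direction, Hoeffding's inequality for $200$ increments gives $\Delta_{201}\ge1-2e^{-6.25}$. Theorem 4(a) then bounds the coefficient by $6400$. The Markov projection is off by a factor of more than $60$, and this factor is unbounded as $\lambda\uparrow1$.

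## 5. CONCLUSION

We replaced the order-level delay bound of [4] by a first-order bound, achieved by one recursive test with a finite-sample ARL guarantee. Under Assumption 2 the bound is exactly optimal, and its constant is a KL projection onto hidden Markov models. We do not claim the lower bound without that assumption. The test reads a finite, data-independent table, but we give no efficient algorithm for computing it. Any lower bound on $D_k$ may be used instead without affecting Theorem 2. An efficiently computable statistic that attains $K$ remains to be found.

## 6. REFERENCES

[1] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[2] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[3] H. Chen, J. Tang, and A. Gupta, "Change detection of Markov kernels with unknown pre and post change kernel," arXiv:2201.11722, 2022.

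[4] Q. Zhang, Z. Sun, L. C. Herrera, and S. Zou, "Data-driven quickest change detection in Markov models," in *Proc. IEEE ICASSP*, 2023.

[5] Q. Zhang, Z. Sun, L. C. Herrera, and S. Zou, "Data-driven quickest change detection in (hidden) Markov models," arXiv:2210.11988.

[6] H. Chen, A. Gupta, Y. Sun, and N. Shroff, "Model-free change point detection for mixing processes," arXiv:2312.09197, 2023.

[7] A. Sethi, K. S. Sagar, S. Agrawal, D. Basu, and P. N. Karthik, "Asymptotically optimal sequential testing with Markovian data," arXiv:2602.17587, 2026.

[8] A. B. Gulaguli, S. Singh, and R. K. Bansal, "Sequential change detection under Markov setup with unknown prechange and postchange distributions," arXiv:2510.26204, 2025.

[9] A. Saha and A. Ramdas, "Non-partitioned e-detectors for nonparametric sequential change detection," arXiv:2607.28322, 2026.

[10] A. Ramdas, "Log-optimal two-sample testing by betting," arXiv:2611.19062, 2026.

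[11] A. Ram and A. Ramdas, "The optimal betting wealth growth rate," arXiv:2604.25280, 2026.

[12] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, 1965.

[13] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inform. Theory*, vol. 35, 1989.

[14] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[15] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Inform. Theory*, vol. 66, 2020.

[16] J. Shin, A. Ramdas, and A. Rinaldo, "E-detectors: A nonparametric framework for sequential change detection," *New England J. Statist. Data Sci.*, 2023.

[17] R. D. Shah and J. Peters, "The hardness of conditional independence testing and the generalised covariance measure," *Ann. Statist.*, vol. 48, 2020.

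[18] R. M. Gray, *Entropy and Information Theory*, 2nd ed. Springer, 2011.

[19] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995, Sections 15 and 17.

[20] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statist. Probab. Lett.*, vol. 56, 2002.
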